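# On Implication of Local Independence over Continuous Variables: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-set specific independence (CSSI) states that a variable ignores some of its continuous parents on a region of their outcome space. We ask which CSSIs follow from a given finite list, and find that the answer depends on how smoothly the mechanism passes from one region to the next. For measurable mechanisms and for $C^\infty$ mechanisms, we give finite, sound and complete procedures that apply to all open semialgebraic context sets. For polyhedral context sets over $d$ parents, $C^r$ mechanisms obey the same implications as $C^\infty$ mechanisms if and only if $d\le 2r+1$. For $d\ge 2r+3$ no effective calculus is sound and complete, and for $d\ge 2r+4$ implication is $\Pi^1_1$-complete. It is also undecidable whether a labelled polyhedral partition with three parents and five cells is a contextual decomposition of some continuous mechanism.

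## 1. Introduction

Independence statements are useful largely because further statements can be derived from them. For continuous parents, Hwang et al. (2023) introduced context-set specific independence (CSSI), which holds on a region of the parents' outcome space. They described a mechanism by a partition into such regions, called a contextual decomposition. They also proved inference rules: a CSSI can be weakened or restricted, and two CSSIs on the same suitably connected region can be intersected.

In a contextual decomposition, however, the regions touch without overlapping. Whether neighbouring regions constrain each other depends on how the mechanism behaves at their common boundary. The running example of Hwang et al. already shows this.

**Example 1.** Let $Y=f(X_1,X_2)+U$ on the unit square. Suppose that $f$ ignores $x_2$ where $x_1x_2<1/2$ and ignores $x_1$ where $x_1x_2>1/2$. The continuous function $x_1/\max(1,2x_1x_2)$ does so and uses both parents. If $f$ is $C^1$, both partial derivatives vanish on the hyperbola $x_1x_2=1/2$. Then $f$ is constant on the hyperbola, and hence on the region above it, so $\partial_2f=0$ everywhere. For $C^1$ mechanisms, the two local statements therefore imply the global independence $Y\perp\!\!\!\perp X_2\mid X_1$.

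We ask whether all such consequences can be derived, and how much smoothness they require. We make three contributions. (i) We give a finite procedure that finds every consequence for measurable mechanisms, and a variant that does so for $C^\infty$ mechanisms. (ii) We show that the smooth procedure needs exactly $\lfloor d/2\rfloor$ derivatives for polyhedral context sets over $d$ parents. (iii) We show that slightly beyond this threshold no complete procedure exists. For polyhedral context sets and finite $r\ge0$, the results are as follows.

| Mechanisms | Parents | Valid implications |
|---|---|---|
| measurable | any $d$ | decidable |
| $C^\infty$ | any $d$ | decidable |
| $C^r$ | $d\le 2r+1$ | the same as for $C^\infty$ |
| $C^r$ | $d\ge 2r+2$ | strictly fewer than for $C^{r+1}$ |
| $C^r$ | $d\ge 2r+3$ | not computably enumerable |
| $C^r$ | $d\ge 2r+4$ | $\Pi^1_1$-complete |

## 2. Preliminaries

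### 2.1 Context-Set Specific Independence

The parents $X_1,\dots,X_d$ of $Y$ have a positive density on $\mathcal X=[0,1]^d$. A *mechanism* is a conditional density $p(y\mid x)$. For $N\subseteq[d]=\{1,\dots,d\}$, let
$$\Delta_N=\{(x,x')\in\mathcal X^2: x_j=x'_j\text{ for all }j\notin N\}.$$
An *$N$-slice* of $D\subseteq \mathcal X$ is a set $D\cap\{x_{N^c}=c\}$.

**Definition 1 (CSSI; Hwang et al., 2023).** Let $N\neq\emptyset$. We abbreviate $Y\perp\!\!\!\perp X_N\mid X_{N^c},E$ to $\langle N|E\rangle$, and call the pairs in $\Delta_N\cap E^2$ its *moves*. The statement holds if $p(\cdot\mid x)=p(\cdot\mid x')$ for every move $(x,x')$.

The statement is *regular* if $N$ cannot be enlarged, and $N^c$ is then a *local parent set* on $E$. A *contextual decomposition* is a finite partition of $\mathcal X$ whose cells are labelled with local parent sets. One remainder cell, on which no parent can be dropped, has label $[d]$.

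Apart from that remainder, our context sets are open subsets of $(0,1)^d$. They are semialgebraic and are given by polynomials with rational coefficients. A context set is *polyhedral* if it is a finite union of open convex rational polytopes.

### 2.2 Implication under a Regularity Assumption

For $0\le r\le\infty$, a function on $\mathcal X$ is $C^r$ if it is the restriction of a $C^r$ function on $\mathbb R^d$. A mechanism is $C^r$ if $p(y\mid\cdot)$ is $C^r$ for each $y$.

**Definition 2 (Implication).** For a finite list $\Sigma$ of CSSIs, $\Sigma\models_r\langle N|E\rangle$ means that every $C^r$ mechanism satisfying $\Sigma$ satisfies $\langle N|E\rangle$. For measurable mechanisms we write $\models_{\rm meas}$.

We allow redundant parents, since redundancy is one of the consequences we want to detect.

A *model* of $\Sigma$ is a real function on $\mathcal X$ with equal values at the two ends of every move of $\Sigma$. A mechanism satisfies $\Sigma$ exactly when each $p(y\mid\cdot)$ is a model. Conversely, $Y=f(X)+U$ with independent Gaussian $U$ satisfies exactly the statements that $f$ does, and it is $C^r$ when $f$ is. It therefore suffices to study models.

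**Lemma 3 (Differentiation).** *If $f$ is a $C^1$ model of $\Sigma$, then each $\partial_jf$ is a model. If $\langle N|E\rangle\in\Sigma$ and $j\in N$, then $\partial_jf=0$ on $\overline E$.*

*Proof.* Since $E$ is open, a small translate of a move is a move. This gives the first claim. For the second, $(x,x+he_j)$ is a move when $x\in E$, $j\in N$ and $h$ is small. ∎

## 3. Deriving Local Independence Relationships by a Finite Procedure

Fix $\Sigma=\{\langle N_i|E_i\rangle\}_i$. We construct the set of pairs $(x,x')$ at which all models agree. Proofs not given in the text are in the appendices.

### 3.1 Propagating CSSIs across Context Sets

The construction has an *open version*, in which $E_i^*=E_i$, and a *closed version*, in which $E_i^*=\overline{E_i}$.

**Definition 4 (Derived Relations).** Let $D_\emptyset=\mathcal X$, and let $R_\emptyset$ be equality. For nonempty $N$, in order of increasing size, put
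$$S_N=\bigcup_{M\subsetneq N}R_M,\qquad B_N=\bigcup_{i:\,N_i=N}E_i^*\ \cup\bigcup_{\substack{M,M'\subsetneq N\\ M\cup M'=N}}(D_M\cap D_{M'}).$$
Let $D_N$ be the set of points that are $S_N$-related to a point of $B_N$. Let $R_N$ be the smallest equivalence relation on $D_N$ that contains

- (a) the moves of the premises with $N_i=N$;
- (b) $S_N\cap D_N^2$;
- (c) all pairs in a common connected component of an $N$-slice of $D_N$.

In the closed version, take the smallest *closed* equivalence relation instead. The union $\bigcup_NR_N$ is denoted by $R^{\rm op}$ in the open version and by $R^{\rm cl}$ in the closed version.

Informally, $D_N$ is the set on which the parents in $N$ are known to be locally inactive. The term $D_M\cap D_{M'}$ is an intersection rule. Passing from $B_N$ to $D_N$ carries its conclusion along equalities that have already been derived.

**Proposition 5 (Finite Termination).** *In both versions, $D_N$ and $R_N\subseteq\Delta_N$ are semialgebraic and computable from $\Sigma$, and*
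$$R_M\circ R_{M'}\subseteq R_{M\cup M'}.\tag{1}$$
*In the closed version, $D_N$ and $R_N$ are compact. Hence $R^{\rm op}$ and $R^{\rm cl}$ are equivalence relations containing all moves of $\Sigma$, and $R^{\rm cl}$ is closed.*

In Example 1, $B_{\{1,2\}}$ is empty in the open version. In the closed version it is the arc of the hyperbola, and $[1/2,1]\times[0,1]$ becomes a single class.

### 3.2 Soundness and Completeness

**Theorem 6 (Measurable Mechanisms).** *$\Sigma\models_{\rm meas}\langle N|E\rangle$ if and only if $\Delta_N\cap E^2\subseteq R^{\rm op}$. This condition is decidable.*

The closed version applies Lemma 3 repeatedly, and each application uses up a derivative. Only every second level of the recursion needs a new one.

**Proposition 7 (Soundness).** *Every model of class $C^{\lceil d/2\rceil}$ is constant on the classes of $R^{\rm cl}$. If the premises are polyhedral, class $C^{\lfloor d/2\rfloor}$ suffices.*

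**Proposition 8 (Completeness).** *Any two classes of $R^{\rm cl}$ are separated by a $C^\infty$ model.*

**Theorem 9 (Smooth Mechanisms).** *Suppose that $r=\infty$, or $d\le2r$, or $d\le 2r+1$ and the premises are polyhedral. Then $\Sigma\models_r\langle N|E\rangle$ if and only if $\Delta_N\cap E^2\subseteq R^{\rm cl}$. This condition is decidable.*

*Proof.* The two directions are Propositions 7 and 8. By Proposition 5, the inclusion is a computable first-order sentence over the reals, so quantifier elimination decides it. ∎

## 4. Encoding Computation in Local Independence Relationships

We now show that the polyhedral bound in Theorem 9 is sharp, and study what happens beyond it. All context sets in this section are polyhedral.

### 4.1 Trading Two Parents for One Derivative

**Definition 10.** A *test* $(\Sigma,P,Q)$ consists of premises and two nonempty open rational boxes. It is *$r$-forced* if $\Sigma\models_r\langle[d]\,|\,P\cup Q\rangle$, that is, if every $C^r$ model is constant on $P\cup Q$. It is *$r$-separated* if some $C^r$ model equals $0$ on $P$ and $1$ on $Q$.

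**Proposition 11 (Lifting).** *From a test with $d$ parents one can compute a test with $d+2$ parents such that, for every finite $r\ge0$:*

1. *if the first is $r$-forced, the second is $(r+1)$-forced;*
2. *if the first is $r$-separated, the second is $(r+1)$-separated.*

The construction makes the old model appear as a derivative of the new model across a hyperplane. It reduces all our lower bounds to the case of continuous mechanisms.

### 4.2 Representing a Machine as a Partition

**Definition 12.** A *rectangle system* has finitely many states $q$ and finitely many rules
$$\varphi_q(a(s),b(t))=\varphi_{q'}(a'(s),b'(t))\quad\text{for all }s,t\in[0,1],\tag{2}$$
where $a,b,a',b':[0,1]\to[0,1]$ are strictly increasing rational affine maps. A *solution* is a family of continuous functions $\varphi_q$ on $[0,1]^2$ that obeys the rules.

At a slanted boundary between two context sets, a level line of a continuous model can turn a corner. With three parents, such turns implement any rectangle system. Below, PL means continuous and piecewise linear with finitely many pieces.

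**Proposition 13.** *From a rectangle system one can compute pairwise disjoint polyhedral sets $E_1,E_2,E_3\subseteq(0,1)^3$ and increasing rational affine maps $\iota_q:[0,1]\to(0,1)$ with disjoint ranges, such that $\Sigma=\{\langle \{i\}|E_i\rangle\}_{i=1}^3$ has the following properties.*

1. *Every continuous model $f$ ignores $x_3$ on $\{x_3\le1/4\}$, and $\varphi_q(s,t)=f(\iota_qs,\iota_qt,0)$ is a solution.*
2. *Every solution arises in this way. If the solution is PL, or is jointly continuous in an additional parameter $z\in[0,1]$, then $f$ can be chosen with the same property.*

For binary words $w$, define closed rectangles $\Omega_w$, starting with $[0,1]^2$ for the empty word. The rectangles $\Omega_{w0}$ and $\Omega_{w1}$ are the lower and upper halves of $\Omega_w$. The first coordinate is halved when $|w|$ is even, and the second when $|w|$ is odd.

Let $\lambda:\{0,1\}^*\to\{\mathsf{go},\mathsf{stop},\mathsf{tie}\}$ be a labelling. Let $T$ be the tree of words all of whose proper prefixes have label $\mathsf{go}$. We call $\Omega_w$ *tied* if $w\in T$ and $\lambda(w)=\mathsf{tie}$.

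**Proposition 14.** *From a deterministic machine that computes $\lambda$ within a given linear space bound, one can compute a rectangle system, with states including $\mathsf{in}$ and $\mathsf{tie}$, that has the following properties.*

1. *In every solution, $\varphi_{\sf tie}$ is constant, and $\varphi_{\sf in}$ equals this constant on every tied rectangle.*
2. *Let $\psi:[0,1]^2\to[-1,1]$ be continuous, vanish on the tied rectangles, and satisfy*
$$\max_{w\in T,\,|w|=n}\ \max_{\Omega_w}|\psi|\to0\quad(n\to\infty),\tag{3}$$
*where an empty maximum is $0$. Then some solution has $\varphi_{\sf in}=\psi$ and $\varphi_{\sf tie}=0$. This solution is PL if $\psi$ is PL and $T$ is finite. It is jointly continuous in a parameter if $\psi$ is and (3) holds uniformly.*

The second part is the delicate one. A solution must obey the rules on whole rectangles, including at points that encode no computation and at limits of longer and longer computations.

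### 4.3 Locating the Threshold

**Proposition 15.**

1. *From a Turing machine one can compute a test with three parents that is $0$-forced if the machine never halts, and is separated by a PL model otherwise.*
2. *From a computable tree $\mathcal S\subseteq\mathbb N^{<\omega}$ one can compute a test with four parents that is $0$-forced if $\mathcal S$ has no infinite branch, and is $0$-separated otherwise.*

**Theorem 16 (Smoothness Threshold).** *Fix $d$ and a finite $r\ge0$, and consider polyhedral statements.*

1. *The relations $\models_r$ and $\models_\infty$ coincide if and only if $d\le2r+1$. For larger $d$, even $\models_r$ and $\models_{r+1}$ differ.*
2. *If $d\ge2r+3$, then $\models_r$ is not computably enumerable. It therefore has no sound and complete calculus with mechanically checkable finite proofs.*
3. *If $d\ge2r+4$, then $\models_r$ is $\Pi^1_1$-complete.*

*Proof.* We can add a parent to any test by multiplying its sets by $(0,1)$ and adding the premise that the new parent is ignored everywhere. It thus suffices to prove each lower bound for the smallest $d$.

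(1) Theorem 9 covers $d\le2r+1$. In Example 1, take $P=(0.9,1)\times(0.6,0.7)$ and $Q=(0.9,1)\times(0.8,0.9)$. This test is $1$-forced. The continuous model given there exceeds $0.7$ on $P$ and is below $0.63$ on $Q$. Composing it with a continuous function shows that the test is $0$-separated. After $r$ liftings we obtain a test with $2r+2$ parents that is $r$-separated and $(r+1)$-forced.

(2) Lifting Proposition 15(1) $r$ times reduces non-halting to $\models_r$.

(3) Well-foundedness of computable trees is $\Pi^1_1$-complete (Rogers, 1967). Lifting Proposition 15(2) $r$ times therefore gives hardness. For membership, code a $C^r$ function by rational polynomials $f_k$ with $\|f_{k+1}-f_k\|_{C^r([-1,2]^d)}\le2^{-k}$. Rational moves are dense among the moves of any statement. Hence it is an arithmetical property of the code that its limit satisfies the premises and violates the conclusion. Non-implication is therefore $\Sigma^1_1$. ∎

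The countermodels in Proposition 15(1) are PL. With three parents, undecidability therefore also holds for $Y=f(X)+U$ when $f$ ranges over Lipschitz functions or over ReLU networks. The same construction applies to decompositions themselves.

**Corollary 17.** *It is undecidable whether a partition of $[0,1]^3$ into four polyhedral context sets and a remainder, with five distinct given labels, is a contextual decomposition of some continuous mechanism.*

## 5. Related Work

**Implication of independence statements.** Context-specific independence for discrete variables was formalized by Boutilier et al. (1996). Corander et al. (2019) gave sound rules for the independences implied by a labelled DAG and proved the problem coNP-hard. Li (2023) and Kühne and Yashfe (2022) proved that conditional independence implication is undecidable. Those reductions need an unbounded number of variables. Our statements concern one mechanism with a fixed number of parents, and the difficulty comes from its context sets and its regularity.

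**Intersection properties.** Peters (2015) related the intersection property to chains of coordinate-wise connections, and Hwang et al. (2023) adapted this to two CSSIs on a common set. The chain argument in Theorem 6 follows that idea. What we add there is a finite semialgebraic description for arbitrary lists on different sets. The rigidity in Example 1 is an instance of the known fact that solutions of $u_xu_y=0$ depend on one variable (Bruckner et al., 1991). We know of no earlier form of Theorems 9 and 16.

**Computation in piecewise affine systems.** Encoding two stacks by two real coordinates is a standard device (Moore, 1990; Koiran et al., 1994). Asarin et al. (1995) used polyhedral regions in three dimensions to prove reachability undecidable. Fijalkow et al. (2019) proved undecidability for semilinear separating invariants of affine programs. Proposition 14 uses the standard encoding, and its additional content is the continuous extension in part (2). Westrick (2019) obtained $\Pi^1_1$-completeness from generated closed equivalence relations, in the setting of tiling systems. Our coding of well-foundedness as countability of an effectively closed set is classical (see Cenzer and Remmel, 1998), as is the smoothing formula in the proof of Proposition 11.

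## 6. Conclusion

The consequences of a list of CSSIs can be computed for measurable mechanisms and for sufficiently smooth ones. For polyhedral context sets, the smooth rules need exactly $\lfloor d/2\rfloor$ derivatives, and complete inference for $C^r$ mechanisms is impossible once $d\ge2r+3$. We have not determined whether $\models_r$ is decidable at $d=2r+2$, or its exact complexity at $d=2r+3$. Our undecidability proofs use disconnected context sets, and we leave the convex case open.

## Appendix A. Omitted Proofs for Section 3

We use the following standard facts (Bochnak et al., 1998; Basu et al., 2006).

- Quantifier elimination and cylindrical decomposition are effective.
- A nonempty semialgebraic set $A$ is a finite union of connected $C^1$ submanifolds, and $\dim(\overline A\setminus A)<\dim A$.
- (Hardt's theorem.) The target of a continuous semialgebraic map has a finite semialgebraic partition such that, over each piece, the map is topologically the projection of a product.

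### A.1 Proof of Proposition 5

We use induction on $|N|$. The generators (a)–(c) lie in the closed equivalence relation $\Delta_N$, so $R_N\subseteq\Delta_N$.

*Composition.* We first show that $D_N$ is closed under $S_N$. Let $x\in B_N$ and $x\,R_M\,x'\,R_{M'}\,x''$ with $M,M'\subsetneq N$. If $M\cup M'\ne N$, then $x\,S_N\,x''$ by induction. Otherwise $x'\in D_M\cap D_{M'}\subseteq B_N$. In both cases $x''\in D_N$.

Now let $M\cup M'=N$, and let $x\,R_M\,x'\,R_{M'}\,x''$ be arbitrary. Then $x'\in D_M\cap D_{M'}\subseteq D_N$. If $M\ne N$, the preceding paragraph and (b) give $x\,R_N\,x'$. This also holds if $M=N$. Likewise $x'\,R_N\,x''$, which proves (1).

*Computability.* The sets $B_N$ and $D_N$ are computable by quantifier elimination, and they are compact in the closed version. Take a cylindrical decomposition adapted to $D_N$, with the coordinates in $N^c$ first. If it has $k$ cells, it divides each $N$-slice of $D_N$ into at most $k$ connected pieces. Two pieces lie in the same component exactly when they are joined by a chain of pieces in which one member of each consecutive pair meets the closure of the other. This is a first-order condition on $x_{N^c}$, so (c) is semialgebraic and computable.

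Consider any symmetric semialgebraic relation in $\Delta_N\cap D_N^2$ that contains (c). Each slice has at most $k$ components, so the generated equivalence relation is the $2k$-fold composition. This settles the open version.

*Closure.* In the closed version, let $R^0$ be the equivalence relation generated by (a)–(c), and let $R^{t+1}$ be the one generated by $\overline{R^t}$. View these relations as families over $c=x_{N^c}$. Each fibre of $R^t$ is a finite union of products of components of a compact slice, so it is compact.

Let $\Theta_t$ be the set of $c$ over which $R^t$ and $\overline{R^t}$ differ. Outside $\Theta_t$, the fibres of $\overline{R^t}$ are already equivalence relations. Hence
$$R^{t+1}=\overline{R^t}\ \cup\ R^{t+1}|_{\Theta_t}.$$
By Hardt's theorem, $\Theta_t$ is a finite union of semialgebraic sets $A$ over which $R^{t+1}$ is a product. Since the fibre is compact, the closure of $R^{t+1}|_A$ adds no point over $A$. Thus $\Theta_{t+1}\subseteq\bigcup_A(\overline A\setminus A)$, and the dimension drops at every step until the set is empty. Therefore $R^{d+1}$ is closed and equals $R_N$. ∎

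### A.2 Proof of Theorem 6

The indicator of a class of $R^{\rm op}$ is a measurable model, so the inclusion is necessary. It is decidable by Proposition 5. It remains to show that every model is constant on classes.

Let $U_N$ be the set of pairs joined by a finite chain of moves whose index sets $N_i$ have union exactly $N$. Moves $(x,x)$ with $x\in E_i$ are allowed, and $U_\emptyset$ is equality. Each $U_N$ is symmetric, and $U_M\circ U_{M'}\subseteq U_{M\cup M'}$.

We claim that $U_N$ is open in $\Delta_N$. It suffices to show that if $V$ is open in $\Delta_M$ and $V'$ is open in $\Delta_{M'}$, then their composition is open in $\Delta_{M\cup M'}$. Let $x\,V\,x'\,V'\,x''$, and let $(y,y'')\in\Delta_{M\cup M'}$ be close to $(x,x'')$. Let $y'$ agree with $y$ outside $M$, with $y''$ on $M\setminus M'$, and with $x'$ on $M\cap M'$. Then $y'$ is close to $x'$, $(y,y')\in\Delta_M$ and $(y',y'')\in\Delta_{M'}$. So $y\,V\,y'\,V'\,y''$, which proves the claim.

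We now show $R_N\subseteq U_N$ by induction. The induction hypothesis gives $(x,x)\in U_N$ for $x\in B_N$, and then for $x\in D_N$. Hence $U_N$ restricts to an equivalence relation on $D_N$ that contains (a) and (b). Its classes are open in each slice, so it also contains (c). Every model is constant along chains of moves, which completes the proof. ∎

### A.3 Proof of Proposition 7

Put $r_n=\lceil n/2\rceil$, or $r_n=\lfloor n/2\rfloor$ in the polyhedral case. In both cases $r_{n+1}=r_{n-1}+1$. We prove two statements for all $N$ with $|N|=n$.

- $(V_n)$ Every $C^{r_n}$ model is constant on the classes of $R_N$.
- $(G_n)$ Every $C^{r_{n+1}}$ model has $\partial_jf=0$ on $D_N$ for all $j\in N$.

Both are trivial for $n=0$. Let $n\ge1$, and assume them for all smaller indices.

For $(G_n)$, let $j\in N$. By Lemma 3 and the earlier statements $(G_m)$, the derivative $\partial_jf$ vanishes on $B_N$. It is itself a $C^{r_{n-1}}$ model, so the earlier statements $(V_m)$ make it constant along $S_N$. It therefore vanishes on $D_N$.

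For $(V_n)$, equality of $f$-values is a closed equivalence relation that contains (a) and, by induction, (b). To obtain (c), it suffices by continuity to show that $f$ takes finitely many values on each $N$-slice of $D_N$. Since $f$ is constant along $S_N\subseteq\Delta_N$, these are its values on the corresponding slice of $B_N$.

Suppose $r_n\ge1$. Lemma 3 and $(G_m)$ for $m<n$ give $\partial_jf=0$ on $B_N$ for all $j\in N$. Hence $f$ is constant on each of the finitely many connected $C^1$ submanifolds that make up the slice. This step does not use $(G_n)$, which is why a derivative is saved.

Suppose $r_n=0$. Then $n=1$ and the premises are polyhedral. The set $B_N$ is a finite union of closures of nonempty open convex polytopes $C$, each contained in some $E_i$ with $N_i=N$. Let $(x,x')\in\Delta_N\cap\overline C^{\,2}$ and $z\in C$. For $0<\epsilon<1$, the pair $((1-\epsilon)x+\epsilon z,\ (1-\epsilon)x'+\epsilon z)$ is a move. Letting $\epsilon\to0$ shows that $f$ is constant on each $N$-slice of $\overline C$. ∎

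### A.4 Proof of Proposition 8

Here "class" means a class of $R^{\rm cl}$, and "smooth" means $C^\infty$. Since $R^{\rm cl}$ is closed and $\mathcal X$ is compact, the union of the classes contained in an open set is open.

*Types.* Let $N(x)$ be the union of all $M$ with $x\in D_M$. By (1), $x\in D_{N(x)}$. If $x\,R_M\,x'$, then $M\subseteq N(x)$, and (1) gives $x\,R_{N(x)}\,x'$. Thus $N(x')\supseteq N(x)$, with equality by symmetry. Each class $K$ therefore has a *type* $N(K)$ and is a class of $R_{N(K)}$. We call $|N(K)|$ its *rank*. The sets $Z_j=\bigcup_{M\ni j}D_M$ are compact unions of classes. The union of the classes of rank at least $n$ is the compact set $\bigcup_{|M|\ge n}D_M$.

Call a smooth function *adapted* at $K$ if, on some open neighbourhood $W$ of $K$, it is a function of $x_{N(K)^c}$ alone. Such a function is constant on $K$, and products of adapted functions are adapted. Adaptedness at $K$ passes to every class contained in $W\setminus\bigcup_{j\notin N(K)}Z_j$, since the type of such a class is a subset of $N(K)$. The classes at which a given function is adapted therefore have an open union.

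*Bumps.* Let $K\ne K_1$ be classes. We construct a smooth function $b$ that equals $1$ near $K$, equals $0$ near $K_1$, and is adapted at every class of rank at least that of $K$.

Let $N=N(K)$, and let $\Phi=D_N\cap\{x_{N^c}=c\}$ be the slice containing $K$. By (c), $K$ is a union of some of the finitely many components of $\Phi$. Hence
$$L=(\Phi\setminus K)\cup K_1\cup\bigcup_{j\notin N}Z_j$$
is compact and disjoint from $K$. It is also a union of classes, because a point of $\Phi\setminus K$ outside these $Z_j$ has type $N$, and its class then lies in $\Phi\setminus K$.

Choose a smooth $\chi$ equal to $1$ near $K$ and to $0$ near $L$. Let $O$ be the union of the classes near which $\chi$ is identically $0$ or identically $1$. This set is open and contains $\Phi$. The projection of the compact set $D_N\setminus O$ to the coordinates $N^c$ therefore misses $c$. Choose a smooth $\gamma$ equal to $1$ near $c$ and to $0$ near that projection, and put $b(x)=\chi(x)\gamma(x_{N^c})$. If $N=[d]$, take $\gamma=1$.

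Consider a class of rank at least $|N|$. If its type is not $N$, it lies in some $Z_j$ with $j\notin N$, and $b=0$ near it. If its type is $N$, it lies either in $O$, where $\chi$ is constant near it, or in $D_N\setminus O$, where $b=0$ near it. In every case $b$ is adapted.

*Separation.* Given classes $K_0\ne K_1$, start with a smooth $f_{d+1}$ that equals $0$ near $K_0$ and $1$ near $K_1$. Suppose that $f_{n+1}$ has these values and is adapted at all classes of rank greater than $n$. The classes of rank at least $n$ at which it is not adapted have a compact union. They all have rank exactly $n$, and $K_1$ is not among them. Choose bumps $b_1,\dots,b_k$ for finitely many of them so that each such class has a neighbourhood on which some $b_i$ equals $1$. Then
$$f_n=f_{n+1}\prod_i(1-b_i)$$
is adapted at all classes of rank at least $n$, and keeps its values near $K_0$ and $K_1$. The final function $f_0$ is constant on every class, so it is a model. ∎

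## Appendix B. Omitted Proofs for Section 4

### B.1 Proof of Proposition 11

Call the new coordinates $s,t$. For an open convex polytope $C$, put
$$\widehat C=\{(x,s,t): s,t\in(0,1),\ x+(s-t)[-1,1]^d\subseteq C\}.$$
Each inequality $a\cdot x<b$ of $C$ becomes $a\cdot x+\|a\|_1|s-t|<b$, so $\widehat C$ is an open convex polytope. For $E=\bigcup_kC_k$, put $\widehat E=\bigcup_k\widehat{C_k}$. The new premises are
$$\langle N_i|\widehat{E_i}\rangle\ \text{ for all } i,\qquad\langle \{s\}|\widehat P\rangle,\qquad\langle \{t\}|\widehat Q\rangle.$$
Choose open rational boxes $P'\subseteq\widehat P\cap\{t<1/3\}$ and $Q'\subseteq\widehat P\cap\{t>2/3\}$.

(1) Let $f$ be a $C^{r+1}$ model of the new premises, and let $\tau\in(0,1)$. By Lemma 3, both $f(\cdot,\tau,\tau)$ and $\partial_tf(\cdot,\tau,\tau)$ are $C^r$ models of $\Sigma$. They are therefore constant on $P\cup Q$. The second vanishes on $Q$, and hence on $P$. Also $\partial_sf(\cdot,\tau,\tau)=0$ on $P$. It follows that $f(x,\tau,\tau)$ is constant on $P\times(0,1)$. Since $f(x,s,t)=f(x,t,t)$ on $\widehat P$, the function $f$ is constant on $P'\cup Q'$.

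(2) Let $g\in C^r(\mathbb R^d)$ be a separating model. Let $\rho$ be a smooth probability density supported in $[-1,1]^d$, and put
$$G(x,h)=h\int g(x+hy)\rho(y)\,dy.$$
Then
$$\partial_{x_j}G=-\int g(x+hy)\,\partial_j\rho(y)\,dy,\qquad \partial_hG=\int g(x+hy)\big(\rho(y)-\operatorname{div}(y\rho(y))\big)\,dy.$$
These identities follow by integration by parts when $g$ is smooth, and by locally uniform approximation when $g$ is continuous. Their right-hand sides are $C^r$, so $G$ is $C^{r+1}$.

Put $f(x,s,t)=t+G(x,s-t)$. If $(x,s,t)$ and $(x',s,t)$ form a move of $\langle N_i|\widehat{E_i}\rangle$, then $x+(s-t)y$ and $x'+(s-t)y$ form a move of $\langle N_i|E_i\rangle$ for every $y\in[-1,1]^d$. So $f$ satisfies these premises. Moreover, $f=t$ on $\widehat P$ and $f=s$ on $\widehat Q$, so $f$ is a model. Compose it with a smooth function equal to $0$ below $1/3$ and to $1$ above $2/3$. ∎

### B.2 Proof of Proposition 13

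Choose increasing rational affine maps from $[0,1]$ into $(0,1)$ with pairwise disjoint ranges: a map $\iota_q$ for each state and a map $\kappa$ for each rule. To rule (2) associate the five points
$$(\iota_qa(s),\iota_qb(t)),\quad(\kappa s,\iota_qb(t)),\quad(\kappa s,\kappa t),\quad(\iota_{q'}a'(s),\kappa t),\quad(\iota_{q'}a'(s),\iota_{q'}b'(t)).$$
Require a continuous function $g$ on $[0,1]^2$ to agree at consecutive points for all $s,t$. We call each of these four requirements a *step*.

If $g$ satisfies all steps, then $\varphi_q(s,t)=g(\iota_qs,\iota_qt)$ is a solution. Conversely, the rectangles traced by the three middle points are disjoint from each other, from those of other rules, and from the squares $\iota_q([0,1])^2$. Any solution can therefore be copied onto them and extended to such a $g$.

A step that changes the first coordinate has the form $g(\gamma s,x_2)=g(\gamma's,x_2)$ for $s\in[0,1]$ and $x_2$ in an interval $J$, where $\gamma$ and $\gamma'$ have disjoint ranges. Give each step an increasing rational affine map $h:[0,1]\to(1/2,1)$, with disjoint ranges for distinct steps. Form the two boxes
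$$\{(\gamma s,x_2,hu)\},\qquad\{(\gamma's,x_2,hu)\}\qquad(s,u\in[0,1],\ x_2\in J).$$
In the interior of each box, assign the part $u<s$ to $E_3$ and the part $u>s$ to $E_1$. Treat steps that change the second coordinate symmetrically, with $E_2$ in place of $E_1$. Finally, add the slab $(0,1)^2\times(0,1/4)$ to $E_3$. All the boxes and the slab have pairwise disjoint closures.

(1) A continuous model $f$ equals $g=f(\cdot,\cdot,0)$ on $\overline{E_3}$. In particular $f(\gamma s,x_2,hs)=g(\gamma s,x_2)$, and likewise for $\gamma'$. For interior $s,x_2$ and small $\epsilon>0$, the premise on $E_1$ gives
$$f(\gamma(s-\epsilon),x_2,hs)=f(\gamma'(s-\epsilon),x_2,hs).$$
By continuity, $g$ satisfies the step.

(2) Set $f=g(x_1,x_2)$ on the closed slab, and $f=g(\gamma(\max(s,u)),x_2)$ on both boxes of a step, with the symmetric formula for the other kind of step. Then $f=g(x_1,x_2)$ on $E_3$. On $E_1$, the height $x_3$ identifies the step, and $f$ depends only on $(x_2,x_3)$. The case of $E_2$ is symmetric. Any continuous extension to the cube is therefore a model.

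Both extensions, of $g$ and of $f$, exist by Tietze's theorem, also in the presence of a parameter. For PL data they can be made PL by triangulation. ∎

### B.3 Proof of Proposition 14

*The machine.* Let $\varepsilon$ be the empty word. Define an injective recoding by $\bar\varepsilon=\varepsilon$, with $\overline{wb}=b\bar w$ for $|w|$ even and $\overline{wb}=\bar wb$ for $|w|$ odd. Put $\tau_w={\vdash}\bar w{\dashv}$.

We use a deterministic machine with a read-only input track and a work track. Its tape alphabet is $\Gamma$, and we identify an input symbol with that symbol over a blank work cell. A configuration $(q,\mu,\nu)$ has tape $\mu^{\rm rev}\nu$. An instruction $(q,\alpha,\beta)\to(q',\alpha',\beta')$ changes the state and replaces the prefixes $\alpha,\beta$ of $\mu,\nu$ by $\alpha',\beta'$. Every instruction preserves the tape length and the input track. Put
$$s_w=\begin{cases}(\mathsf{start}_1,\varepsilon,\tau_w)&|w|\text{ odd},\\(\mathsf{start}_2,\tau_w^{\rm rev},\varepsilon)&|w|\text{ even}.\end{cases}$$
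From a configuration $(\mathsf{start}_1,\varepsilon,\cdot)$ or $(\mathsf{start}_2,\cdot,\varepsilon)$, the machine first checks that the work track is blank and that the parity is as displayed. If not, it halts in a separate error state. Otherwise it computes $\lambda(w)$, which is possible with a large enough work alphabet. It then erases the work track and halts in a configuration $e_w$. If $\lambda(w)\ne\mathsf{go}$, the state of $e_w$ is $\lambda(w)$. If $\lambda(w)=\mathsf{go}$, then
$$e_w=\begin{cases}(\mathsf{ask}_1,\varepsilon,\tau_w)&|w|\text{ even},\\(\mathsf{ask}_2,\tau_w^{\rm rev},\varepsilon)&|w|\text{ odd}.\end{cases}$$
No instruction leaves any of these halting states.

Let $\mathcal K_w$ be the component of $s_w$ in the undirected graph of machine steps. All its configurations have input track $\tau_w$, so the components $\mathcal K_w$ are finite and pairwise disjoint. By determinism, every configuration in $\mathcal K_w$ runs to $e_w$. This has the following consequence.

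$(*)$ Within $\mathcal K_w$, only $e_w$ is in a halting state, and only $s_w$ has the form $(\mathsf{start}_1,\varepsilon,\cdot)$ or $(\mathsf{start}_2,\cdot,\varepsilon)$.

*The rules.* Let $\#\notin\Gamma$. For $c\in\Gamma\cup\{\#\}$, choose increasing rational affine maps $\sigma_c:[0,1]\to[0,1]$ with disjoint ranges. Put $\sigma_{c_1\cdots c_k}=\sigma_{c_1}\circ\dots\circ\sigma_{c_k}$. The *cell* of $(q,\mu,\nu)$ consists of the points $(\sigma_{\mu\#}s,\sigma_{\nu\#}t)$ in the square of state $q$, and $(s,t)\in[0,1]^2$ are its *local coordinates*. Distinct configurations have disjoint cells.

Let $m(s)=(1+s)/3$. The states of the system are those of the machine together with $\mathsf{in}$. For each instruction and each $b\in\{0,1\}$, impose
$$\varphi_q(\sigma_\alpha s,\sigma_\beta t)=\varphi_{q'}(\sigma_{\alpha'}s,\sigma_{\beta'}t),\tag{4}$$
$$\varphi_{\sf in}(s,t)=\varphi_{{\sf start}_2}(\sigma_{\dashv\vdash\#}m(s),\sigma_\#m(t)),\tag{5}$$
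$$\varphi_{{\sf ask}_1}\big(\sigma_\#m(\tfrac{b+s}2),\sigma_\vdash t\big)=\varphi_{{\sf start}_1}(\sigma_\#m(s),\sigma_{\vdash b}t),\tag{6}$$
$$\varphi_{{\sf ask}_2}\big(\sigma_\dashv s,\sigma_\#m(\tfrac{b+t}2)\big)=\varphi_{{\sf start}_2}(\sigma_{\dashv b}s,\sigma_\#m(t)),\tag{7}$$
$$\varphi_{\sf tie}(s,t)=\varphi_{\sf tie}(s/2,t/2).\tag{8}$$
Let $\omega_w:[0,1]^2\to\Omega_w$ be the coordinatewise increasing affine bijection.

*Part (1).* Iterating (8) and using continuity shows that $\varphi_{\sf tie}$ is constant. We claim that for $w\in T$, on every cell of $\mathcal K_w$, the value at local coordinates $(m(s),m(t))$ is $\varphi_{\sf in}(\omega_w(s,t))$. Rule (5) gives this at $s_\varepsilon$. Rule (4) spreads it through a component, and rules (6) and (7) pass it from $e_w$ to $s_{wb}$. If $\Omega_w$ is tied, the cell of $e_w$ lies in the square of $\mathsf{tie}$, which proves part (1).

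*Part (2).* Let $\pi(s)=\min(1,\max(0,3s-1))$ and $\chi(s)=\min(1,3s,3-3s)$. Thus $\pi(m(s))=s$ and $\chi(m(s))=1$. Write $[v]_h=\max(-h,\min(v,h))$. For $w\in T$, on each cell of $\mathcal K_w$, assign to local coordinates $(s,t)$ the value
$$\big[\psi(\omega_w(\pi s,\pi t))\big]_{\min(\chi(s),\chi(t))}.$$
Assign $0$ to all other points in the squares of machine states, and put $\varphi_{\sf in}=\psi$.

The assigned values vanish on cell boundaries. The cells are disjoint, finitely many belong to each length $|w|$, and the values tend uniformly to $0$ with $|w|$ by (3). Each $\varphi_q$ is therefore a uniform limit of continuous functions. The claims about PL data and parameters follow from the same formula.

It remains to check the rules. Rule (5) holds because $|\psi|\le1$. By $(*)$ and the vanishing of $\psi$ on tied rectangles, $\varphi_{\sf tie}=0$, which gives (8).

Consider (4). The words in an instruction do not contain $\#$. Hence either side is evaluated in a cell exactly when $s\in\sigma_{\mu\#}([0,1])$ and $t\in\sigma_{\nu\#}([0,1])$ for some $\mu,\nu\in\Gamma^*$. In that case the two points have the same local coordinates in the cells of $(q,\alpha\mu,\beta\nu)$ and $(q',\alpha'\mu,\beta'\nu)$. These configurations are in the same component, so the values agree. In the remaining case both values are $0$.

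Consider (6). By $(*)$, either side is evaluated in a cell of some $\mathcal K_{w'}$ with $w'\in T$ exactly when $t=\sigma_{\bar w\dashv\#}t'$ for some $t'\in[0,1]$ and some $w\in T$ of even length with label $\mathsf{go}$. The cells are then those of $e_w$ and $s_{wb}$, and both values equal $[\psi(\omega_{wb}(s,\pi t'))]_{\chi(t')}$. Otherwise both values are $0$. Rule (7) is symmetric. ∎

### B.4 Proof of Proposition 15

(1) Label every word containing a $1$ with $\mathsf{tie}$. Label $0^n$ with $\mathsf{stop}$ if the given machine halts within $n$ steps, and with $\mathsf{go}$ otherwise. This takes linear space. To the system of Proposition 14, add a state $\mathsf{link}$ with the rules
$$\varphi_{\sf link}\big(\tfrac{1+s}2,\tfrac{1+t}2\big)=\varphi_{\sf in}(s,t),\qquad\varphi_{\sf link}\big(\tfrac s2,\tfrac t2\big)=\varphi_{\sf link}\big(\tfrac s4,\tfrac t4\big).$$
In every solution, $\varphi_{\sf link}$ equals $\varphi_{\sf in}(0,0)$ on $[0,1/2]^2$. Apply Proposition 13, and put
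$$P=\iota_{\sf tie}((0,1))^2\times(0,1/4),\qquad Q=\iota_{\sf link}((0,1/2))^2\times(0,1/4).$$

If the machine never halts, the tied rectangles $\Omega_{0^n1}$ converge to the origin. Then $\varphi_{\sf in}(0,0)$ equals the constant $\varphi_{\sf tie}$, so the test is $0$-forced.

If the machine halts, $T$ is finite and no tied rectangle contains the origin. Choose a PL function $\psi$ with values in $[0,1]$ that equals $1$ at the origin and vanishes on the tied rectangles. Proposition 14 gives a PL solution. Define $\varphi_{\sf link}$ to be $1$ on $[0,1/2]^2$ and a copy of $\psi$ on $[1/2,1]^2$, and extend it to a PL function. Proposition 13 now gives a separating PL model.

(2) Parse a binary sequence into blocks $0^{k_0}1\,0^{k_1}1\cdots$. Keep the sequence if $(\lfloor k_0/2\rfloor,\dots,\lfloor k_j/2\rfloor)\in\mathcal S$ for every completed block $j$. Map the kept sequences into the middle-thirds Cantor set built on $[1/3,2/3]$, and call the image $\Lambda$. The set $\mathbb R\setminus\Lambda$ is a union of rational open intervals that can be enumerated from $\mathcal S$.

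If $\mathcal S$ has no infinite branch, every kept sequence has finitely many ones, so $\Lambda$ is countable. Otherwise the free parities of the $k_j$ make $\Lambda$ uncountable.

Use coordinates $(u,v)$ on the input square. Label $w$ with $\mathsf{go}$ if $|w|$ is odd or $\Omega_w$ meets the edge $v=0$. Otherwise write $|w|=2n$ and $\Omega_w=I\times J$. Use the label $\mathsf{tie}$ if the closed $2^{2-n}$-neighbourhood of $I$ lies in an interval enumerated within $n$ machine steps, and use $\mathsf{stop}$ if not. This takes linear space. The leaves of $T$ are the dyadic squares $I\times[2^{-n},2^{1-n}]$ with $n\ge1$. For every $w\in T$, we have $v\le2^{1-\lfloor|w|/2\rfloor}$ on $\Omega_w$.

Apply Propositions 14 and 13, and add a fourth coordinate $z$. Take the premises $\langle\{i\}|E_i\times(0,1)\rangle$ for $i\le3$, together with $\langle\{4\}|H\rangle$, where
$$H=\{(\iota_{\sf in}u,\iota_{\sf in}v,x_3,z):\ u,v,z\in(0,1),\ 0<x_3<1/4,\ |z-u|<v\}.$$
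Let $P$ and $Q$ be the products of $\iota_{\sf tie}((0,1))^2\times(0,1/4)$ with $(0,1/3)$ and $(2/3,1)$, respectively.

A continuous model gives a solution $\varphi^z$ for each $z$. Let $F(z)$ be the constant value of $\varphi^z_{\sf tie}$, so that $F$ is continuous. If $u\in(0,1)\setminus\Lambda$, then $(u,2^{-n})$ lies in a tied rectangle for large $n$. Thus $F(z)=\varphi_{\sf in}^z(u,2^{-n})$, and the fourth premise makes this constant for $z$ near $u$. So $F$ is locally constant outside $\Lambda$. If $\Lambda$ is countable, $F$ has countable range and is therefore constant. The test is then $0$-forced.

If $\Lambda$ is uncountable, it carries a probability measure without atoms. Let $F$ be its distribution function. Choose a continuous $\theta$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put
$$\psi^z(u,v)=\big(F(u)-F(z)\big)\,\theta\big(|z-u|/v\big)\quad(v>0),\qquad\psi^z(u,0)=0.$$
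Its absolute value is at most the modulus of continuity of $F$ at $2v$. Hence it is jointly continuous and satisfies (3) uniformly in $z$.

On a tied square, $\theta\ne0$ forces $|z-u|<2^{2-n}$. Then $u$ and $z$ lie in one interval disjoint from $\Lambda$, so $\psi^z=0$ there. Take the solutions given by Proposition 14, and add the constant $F(z)$ to all their functions. Now $\varphi_{\sf tie}^z=F(z)$, and $\varphi_{\sf in}^z(u,v)=F(u)$ whenever $|z-u|<v$. Proposition 13 therefore gives a continuous model of all four premises. It equals $0$ on $P$ and $1$ on $Q$. ∎

### B.5 Proof of Corollary 17

Use the construction of Proposition 15(1), with one further state $\mathsf{aux}$ and the trivial rule $\varphi_{\sf aux}(s,t)=\varphi_{\sf aux}(s,t)$. Label $E_i$ with $[3]\setminus\{i\}$ for $i=1,2,3$. Let $E_4$ consist of the two boxes that have the same bases as $P$ and $Q$ and have heights in $(1/4,1/3)$. Label it $\{1\}$, and label the remainder $[3]$.

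Suppose the machine never halts, and a continuous mechanism satisfies the four CSSIs. Each $p(y\mid\cdot)$ is constant on $P\cup Q$ and ignores $x_3$ on $E_4$. By continuity it is constant on $E_4$. The CSSI with label $\{1\}$ is then not regular, so the partition is not a contextual decomposition.

Suppose the machine halts. Take the separating solution with $\varphi_{\sf aux}(s,t)=s+t$. Before the final extension in Appendix B.2, also prescribe $f=g$ on $\{x_3\le1/3\}$ and $f=x_1+x_2+x_3$ on $\{0.4\le x_3\le0.45\}$. The boxes of the auxiliary rule show that both labelled parents are needed on each of $E_1,E_2,E_3$. On $E_4$, the function $f$ is a nonconstant function of $x_1$. On the remainder, all three parents are needed. The partition is therefore a contextual decomposition of $Y=f(X)+U$. ∎
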